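# Sharp estimates of the Kolmogorov width of perceptrons, uniformly in the input dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case $L_2$-error in approximating the characteristic functions of half-spaces of the $d$-dimensional unit cube by the best $n$-dimensional linear subspace. We determine this error within an absolute constant factor for all $n$ and $d$. For $n\ge e^d$ its order is $d^{-1/4}n^{-1/(2d)}$. We also find its exact asymptotics in two ranges: when $n^{1/d}\to\infty$, uniformly in $d$, and when $n$ is superpolynomial but subexponential in $d$. In a fixed dimension the asymptotic formula holds on every convex body, with a constant given by the volumes of its hyperplane sections. The estimates carry over to perceptrons with any nondecreasing sigmoidal activation function.

**Keywords**

Kolmogorov width, perceptron networks, variation with respect to half-spaces, curse of dimensionality, exact asymptotics, sections of convex bodies

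## 1 Introduction

A neural network adapts its basis functions to the target, whereas a linear method fixes them in advance. Barron [2] quantified the resulting advantage for a class defined by Fourier transforms. Kůrková and Sanguineti [9, Theorem 5.6] showed that linear methods already have difficulty with a single perceptron. For the set $H_d$ of characteristic functions of half-spaces, they proved that the Kolmogorov width in $L_2([0,1]^d)$ satisfies

$$d_n(H_d)\ge \frac{1}{4d\,(2n)^{1/d}} \tag{1.1}$$

when $2n$ is a $d$-th power. For other $n$, the number $2n$ is rounded up to such a power.

Siegel and Xu [12] later found the correct order in $n$, namely $n^{-1/(2d)}$, with unspecified constants depending on $d$. Wu and Long [14] used rotational symmetry to treat inputs on the sphere, and obtained the corresponding lower bound with a constant polynomial in $1/d$. For a fixed accuracy $\varepsilon$, the noise sensitivity method of Kalai et al. [8] and Blais, O'Donnell and Wimmer [3] approximates half-spaces under product measures by functions of degree $O(\varepsilon^{-4})$. Estimates joint in accuracy and dimension were given for Lipschitz functions on the cube by Hsu et al. [5]. To our knowledge, the joint order of $d_n(H_d)$ has not been determined. Its asymptotic constant appears to be known only for $d=1$, which is the case of the Wiener spiral (see [6], [7]).

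Here we address both questions. For $n\ge2$ put

$$\kappa=\kappa(n,d)=\begin{cases}\dfrac{\ln n}{\ln (ed/\ln n)}, & n\le e^d,\\[2mm] e^{-2}\,d\,n^{2/d}, & n\ge e^d.\end{cases}$$

We prove that for all $n\ge2$ and all $d$

$$\tfrac1{40}\min\{1,\kappa^{-1/4}\}\le d_n(H_d)\le\min\{1,\kappa^{-1/4}\}.$$

We then identify the leading constants. If $\ln d\ll\ln n\ll d$, then $d_n(H_d)\sim(2\pi^3\kappa)^{-1/4}$. If $n^{1/d}\to\infty$, then, whether or not $d$ stays bounded,

$$d_n(H_d)^2\sim\frac1{2\pi^2}\left(\frac1{nd}\int_{S^{d-1}}\int_{\mathbb R}A(\theta,b)^{d+1}\,db\,d\theta\right)^{1/d},$$

where $A(\theta,b)$ is the volume of the section of the cube by the hyperplane $\theta\cdot x=b$.

The proof of (1.1) bounds the variation of each plane wave separately. Our lower bounds apply Plancherel's theorem in the bias of the perceptron, which controls all frequencies in one direction at once. We then average over directions, following the general principle of Ismagilov [6] that is also used in [14].

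Section 2 fixes the notation. Sections 3 and 4 develop lower and upper bounds on the deviation of half-spaces from a given subspace. Section 5 combines them into estimates of the width, and Section 6 discusses consequences and what remains open.

## 2 Preliminaries

### 2.1 Deviation and width

Let $K\subset\mathbb R^d$ be a *convex body*, i.e. a compact convex set with nonempty interior, and let $\|\cdot\|$ be the norm of $L_2(K)$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Unless stated otherwise, the unit cube is translated to $J^d$, where $J=[-\frac12,\frac12]$. The relation $\sim$ means that the ratio tends to $1$.

The *Kolmogorov $n$-width* of $Y\subset L_2(K)$ is

$$d_n(Y)=\inf_{\dim V\le n}\ \sup_{f\in Y}\operatorname{dist}(f,V).$$

We identify a real subspace with its complexification, so all approximating subspaces are closed under conjugation. Given a finite-dimensional $V$, we denote by $P$ the orthogonal projection onto $V$ and put $Q=\mathrm{Id}-P$.

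Let $e_\xi(x)=e^{i\xi\cdot x}$. Plancherel's theorem, applied to an orthonormal basis of $V$, gives

$$\int_{\mathbb R^d}\|Pe_\xi\|^2\,d\xi=(2\pi)^d\dim V. \tag{2.1}$$

### 2.2 Perceptrons and hyperplane sections

Let $\vartheta=1_{[0,\infty)}$ and $\chi_{w,b}(x)=\vartheta(w\cdot x-b)$. Put

$$H(K)=\{\chi_{w,b}:w\in\mathbb R^d,\ b\in\mathbb R\},\qquad H_d=H(J^d),\qquad \delta(V)=\sup_{w,b}\|Q\chi_{w,b}\|.$$

Enlarging $V$ cannot increase the *deviation* $\delta(V)$. To bound $d_n(H(K))$ from below, it therefore suffices to consider subspaces with $1\in V$ and $\dim V\le n+1$.

For $\theta\in S^{d-1}$, let $A(\theta,b)$ be the $(d-1)$-dimensional volume of $\{x\in K:\theta\cdot x=b\}$. With $d\theta$ denoting surface measure, define

$$I(K)=\int_{S^{d-1}}\int_{\mathbb R}A(\theta,b)^{d+1}\,db\,d\theta=\int_{S^{d-1}}\int_K A(\theta,\theta\cdot x)^d\,dx\,d\theta .$$

For $d=1$, zero-dimensional measures are counting measures. We use three classical facts.

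- By Brunn's theorem, $\ln A(\theta,\cdot)$ is concave on the interval $\{\theta\cdot x:x\in\operatorname{int}K\}$.
- For $d=2$, Crofton's formula for the cubes of chord lengths [11] gives $I(K)=6|K|^2$. Here each line is counted twice.
- For $K=J^d$, Ball's theorem [1] states that $M(\theta):=\sup_bA(\theta,b)\le\sqrt2$.

For the cube we also have $M(\theta)\ge1$. Indeed, $A(\theta,\cdot)$ is a probability density with variance $1/12$, while a density bounded by $M$ has variance at least $1/(12M^2)$. Throughout,

$$\mu=\sqrt{6/\pi}$$

denotes the maximum of the normal density with variance $1/12$.

## 3 Lower bounds on deviation from a subspace

### 3.1 Reduction to plane waves

All our lower bounds start from the following inequality.

**Lemma 3.1** *Let $g\in L_1(\mathbb R)\cap L_2(\mathbb R)$ be real and $G_t(u)=\int_{-\infty}^u g(b)e^{itb}\,db$. Then for every $V$ and every $w\in\mathbb R^d$*

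$$\int_0^\infty\|Q[G_t(w\cdot x)]\|^2\,dt\le\pi\,\delta(V)^2\int_{\mathbb R} g^2 .$$

**Proof.** We have $G_t(w\cdot x)=\int g(b)e^{itb}\chi_{w,b}(x)\,db$. Hence $t\mapsto Q[G_t(w\cdot x)]$ is the Fourier transform of the $L_2(K)$-valued function $b\mapsto g(b)Q\chi_{w,b}$. This function is real, so the norm of its transform is even in $t$. By Plancherel's theorem, the left-hand side equals $\pi\int g(b)^2\|Q\chi_{w,b}\|^2\,db$. ∎

### 3.2 Lower bounds in terms of random plane waves

In this subsection $K=J^d$, and $w$ is a centered Gaussian vector with covariance $d^{-1}\mathrm{Id}$. The part of a random plane wave captured by $V$ is measured by

$$\beta(t)=\big(\mathbb E\|Pe_{tw}\|^2\big)^{1/2}\le1 .$$

The use of Hölder's inequality in part (ii) below is borrowed from converse theorems of source coding (cf. [4]).

**Lemma 3.2** *Let $\dim V\le N$.*

*(i) For $t>0$ and $\rho\ge0$,*
$$\beta(t)^2\le\Pr(|w|^2<\rho)+N\big(\sqrt{2\pi d}\,e^{-\rho/2}/t\big)^d .$$

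*(ii) If $s,\eta\in(0,1]$, $0<q\le\frac s{12}(1-\frac s5)$ and $t\ge\sqrt{sd}$, then*
$$\beta(t)^4\le\exp\Big(\frac{\eta\ln N}{\ln(1/q)}-(1-e^{-\eta})\,qd\Big).$$

**Proof.** (i) On the set $\{|\xi|^2\ge\rho t^2\}$, the density of $tw$ is at most $(d/(2\pi t^2))^{d/2}e^{-\rho d/2}$. Apply (2.1) on this set and $\|Pe_\xi\|\le1$ on its complement.

(ii) We have $\beta(t)^2=\operatorname{tr}(P\,\Gamma^{\otimes d})$, where $\Gamma$ is the operator on $L_2(J)$ with kernel $\exp(-t^2(x-y)^2/(2d))$. This operator is positive semidefinite and has trace $1$. The square of its largest eigenvalue is at most

$$\int_J\int_J e^{-s(x-y)^2}dx\,dy\le1-\frac s6+\frac{s^2}{30}\le(1-q)^2 .$$

Since $q\le1/15$, its eigenvalue sequence is majorized by $(1-q,q,0,\dots)$. Put $p=1+\eta/\ln(1/q)\le2$. By convexity,

$$\operatorname{tr}\Gamma^p\le(1-q)^p+q^p\le1-(1-e^{-\eta})q .$$

Now $\beta(t)^2$ is at most the sum of the $N$ largest eigenvalues of $\Gamma^{\otimes d}$. Hölder's inequality gives $\beta(t)^4\le\beta(t)^{2p}\le N^{p-1}(\operatorname{tr}\Gamma^p)^d$, and the claim follows. ∎

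The next two propositions turn bounds on $\beta$ into bounds on the deviation. The first holds in every dimension, and the second has the sharp constant.

**Proposition 3.3** *If $1\in V$, then*

$$\delta(V)^2\ge\frac1{2\pi}\int_0^\infty\Big(1-\big(\beta(t)+\tfrac17\big)^2\Big)_+\frac{dt}{t^2}.$$

**Proof.** For fixed $w\ne0$, apply Lemma 3.1 with $g=1_{[-|w|,|w|]}$. Up to an additive constant, $itG_t(w\cdot x)$ is a function $f_{t,w}$ of modulus $1$ that equals $e_{tw}$ wherever $|w\cdot x|\le|w|$. Thus

$$\int_0^\infty\|Qf_{t,w}\|^2\,t^{-2}dt\le2\pi|w|\,\delta(V)^2 .$$

Since $\int_Je^{sx}dx\le e^{s^2/24}$, Chernoff's bound shows that $\{x\in J^d:|w\cdot x|>|w|\}$ has measure at most $2e^{-6}$. Hence $\|f_{t,w}-e_{tw}\|\le2\sqrt2\,e^{-3}<\frac17$, and so

$$\mathbb E\|Qf_{t,w}\|^2=1-\mathbb E\|Pf_{t,w}\|^2\ge1-\big(\beta(t)+\tfrac17\big)^2 .$$

Take expectations in the first display and use $\mathbb E|w|\le1$. ∎

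**Proposition 3.4** *Suppose that along a sequence of triples $(d,V,R)$ we have $d\to\infty$, $R\to\infty$ and $\sup_{t\ge R}\beta(t)\to0$. Then $\liminf R\,\delta(V)^2\ge\mu/\pi$.*

**Proof.** Fix $\eta>0$ and a nonzero real $g\in C_c^\infty(\mathbb R)$. Two integrations by parts give $itG_t(u)=g(u)e^{itu}+O(1/t)$, uniformly in $u$.

Write $g(u)=\int\gamma(\tau)e^{i\tau u}d\tau$ with $\gamma\in L_1(\mathbb R)$. For $t\ge(1+\eta)R$, Minkowski's inequality yields

$$\big(\mathbb E\|P[g(w\cdot x)e_{tw}]\|^2\big)^{1/2}\le\int|\gamma(\tau)|\,\beta(t+\tau)\,d\tau\le\|\gamma\|_{L_1}\sup_{s\ge R}\beta(s)+\int_{-\infty}^{-\eta R}|\gamma|\to0 .$$

For fixed $x$, the variable $w\cdot x$ is normal with variance $|x|^2/d$. By the law of large numbers, $|x|^2/d\to1/12$ in probability for $x$ uniform in $J^d$. Hence $\mathbb E\|g(w\cdot x)\|^2\to\int g^2\varphi$, where $\varphi$ is the centered normal density with variance $1/12$.

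It follows that $t^2\,\mathbb E\|Q[G_t(w\cdot x)]\|^2\to\int g^2\varphi$ uniformly for $t\ge(1+\eta)R$. By Lemma 3.1,

$$\liminf R\,\delta(V)^2\ge\frac{\int g^2\varphi}{\pi(1+\eta)\int g^2}.$$

Let $\eta\to0$ and shrink the support of $g$ to the origin, where $\varphi(0)=\mu$. ∎

### 3.3 Lower bounds in a fixed dimension

Now let $K$ be a fixed convex body. The following lemma is a form of the classical principle that each dimension of $V$ accounts for a volume $(2\pi)^d$ of positions and frequencies (cf. Landau [10]).

**Lemma 3.5** *Let $v>0$. Suppose that along a sequence of pairs $(\lambda,V)$ we have $\lambda\to\infty$ and $\limsup(2\pi/\lambda)^d\dim V\le v$. Then for every real $a\in L_2(K\times\mathbb R^d)$*

$$\liminf\int_{\mathbb R^d}\|Q[a(\cdot,\zeta)e_{\lambda\zeta}]\|^2\,d\zeta\ge\int_{\mathbb R^d}\int_K\min\{a^2,1\}\,dx\,d\zeta-v .$$

**Proof.** The square roots of both integrals are $1$-Lipschitz functions of $a\in L_2$. So we may assume that $a=\sum_{j,k}a_{jk}1_{K_j}(x)1_{Z_k}(\zeta)$ is a finite sum, with disjoint sets $K_j$ and disjoint sets $Z_k$ of finite measure.

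For $j\ne j'$ we have

$$\int_{Z_k}\big\langle P[1_{K_j}e_{\lambda\zeta}],1_{K_{j'}}e_{\lambda\zeta}\big\rangle\,d\zeta=\operatorname{tr}(PB).$$

Here $B$ has kernel $1_{K_j}(x)1_{K_{j'}}(y)F(\lambda(x-y))$, where $F(z)=\int_{Z_k}e^{i\zeta\cdot z}d\zeta$ belongs to $L_2(\mathbb R^d)$. By dominated convergence, the Hilbert–Schmidt norm of $B$ satisfies

$$\|B\|_{HS}^2=\lambda^{-d}\int|F(z)|^2\,|K_j\cap(K_{j'}+z/\lambda)|\,dz=o(\lambda^{-d}).$$

Therefore $|\operatorname{tr}(PB)|\le\sqrt{\dim V}\,\|B\|_{HS}\to0$.

Put $m_{jk}=\int_{Z_k}\|P[1_{K_j}e_{\lambda\zeta}]\|^2d\zeta\le|K_j||Z_k|$. As the cross terms vanish in the limit, the integral on the left of the claim equals

$$\sum_{j,k}a_{jk}^2\big(|K_j||Z_k|-m_{jk}\big)+o(1)\ge\sum_{j,k}\min\{a_{jk}^2,1\}|K_j||Z_k|-\sum_{j,k}m_{jk}+o(1).$$

Plancherel's theorem, applied to the restrictions to each $K_j$ of an orthonormal basis of $V$, gives $\sum m_{jk}\le(2\pi/\lambda)^d\dim V$. ∎

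## 4 Upper bounds on deviation from a subspace

### 4.1 Approximation by products of cosines

The first estimate adapts the noise sensitivity argument of [3], [8] to Gaussian shifts on a torus.

**Proposition 4.1** *Let $K=[0,1]^d$ and $r>0$. Let $V$ be spanned by the functions $\prod_j\cos(\pi k_jx_j)$ with nonnegative integers $k_j$ and $|k|<r$. Then $\delta(V)^2\le1/(2r)$.*

**Proof.** Let $\chi\in H(K)$ be nonconstant as an element of $L_2(K)$. Extend it, evenly in each variable, to a function $f$ on the torus $(\mathbb R/2\mathbb Z)^d$, which has volume $2^d$. The jump set $\Sigma$ of $f$ consists of $2^d$ reflected copies of a section of the cube, so its area is at most $2^d\sqrt2$.

If $f(x+h)\ne f(x)$, then the segment from $x$ to $x+h$ meets $\Sigma$. With $\nu$ the unit normal of $\Sigma$, this gives

$$\int|f(x+h)-f(x)|^2dx\le\int_\Sigma|h\cdot\nu| .$$

Divide by $2^d$ and average over a centered Gaussian $h$ with covariance $s^2\mathrm{Id}$. By Parseval's identity,

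$$2\sum_{k\in\mathbb Z^d}|\hat f(k)|^2\big(1-e^{-\pi^2s^2|k|^2/2}\big)\le\frac{2s}{\sqrt\pi}.$$

Taking $s=\sqrt2/(\pi r)$, we obtain

$$\|Q\chi\|^2=\sum_{|k|\ge r}|\hat f(k)|^2\le\frac{\sqrt2}{\pi^{3/2}(1-e^{-1})\,r}<\frac1{2r}. \qquad ∎$$

### 4.2 Upper bounds in terms of plane waves

To obtain sharp constants, we replace $\vartheta$ by its low-frequency part

$$\vartheta_T(u)=\frac12+\frac1\pi\int_0^T\frac{\sin tu}{t}\,dt=\vartheta_1(Tu).$$

By Plancherel's theorem,

$$\int_{\mathbb R}(\vartheta-\vartheta_T)^2=\frac1{\pi T}. \tag{4.1}$$

**Lemma 4.2** *Let $1\in V$, $T\ge1$ and $\theta\in S^{d-1}$. If $\|Qe_{t\theta}\|\le\varepsilon$ for $0\le t\le T$, then for all $b$*

$$\|Q[\vartheta_T(\theta\cdot x-b)]\|\le\|\theta\cdot x\|/T+2\varepsilon\ln T .$$

**Proof.** The left-hand side is at most $\int_0^T\|Qe_{t\theta}\|\,dt/t$. On $[0,1/T]$ use $\|Qe_{t\theta}\|\le\|e_{t\theta}-1\|\le t\|\theta\cdot x\|$, and on $[1/T,T]$ use the hypothesis. ∎

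In the rest of this section $K=J^d$. Some sections of the cube have volume greater than $\mu$. The next lemma shows that the excess is caused by a bounded number of coordinates. Its last step is Ball's application of Hölder's inequality [1].

**Lemma 4.3** *For every $\eta>0$ there is an integer $m$, independent of $d$, with the following property. In every $\theta\in S^{d-1}$ one can replace at most $m$ coordinates by zeros so that the resulting vector $\theta'$ satisfies $M(\theta)|\theta'|\le(1+\eta)\mu$.*

**Proof.** By Laplace's method, $\Phi(p)=\frac{\sqrt p}{\pi}\int_{\mathbb R}|\frac{\sin t}t|^pdt$ tends to $\mu$ as $p\to\infty$. Choose $m\ge8$ such that $\Phi(p)\le(1+\eta)\mu$ for $p\ge m/4$, and delete the coordinates with $\theta_j^2>1/m$.

If $|\theta'|\le\frac12$, the claim follows from $M(\theta)\le\sqrt2$. Otherwise put $u=\theta'/|\theta'|$ and, for $u_j\ne0$, put $p_j=u_j^{-2}$. Then $p_j\ge m/4$ and $\sum1/p_j=1$.

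Adding an independent summand does not increase the supremum of a density, so $M(\theta)|\theta'|\le M(u)$. Fourier inversion and Hölder's inequality give

$$M(u)\le\frac1{2\pi}\int_{\mathbb R}\prod_j\Big|\frac{\sin(u_jt/2)}{u_jt/2}\Big|\,dt\le\prod_j\Phi(p_j)^{1/p_j}\le(1+\eta)\mu. \qquad ∎$$

Let $\Xi(R,m)$ be the set of $\xi\in\mathbb R^d$ with $|\xi|\le2R$ whose norm becomes at most $R$ after at most $m$ suitable coordinates are replaced by zeros.

**Proposition 4.4** *Fix $\eta>0$ and take $m$ from Lemma 4.3. Suppose that along a sequence of triples $(d,V,R)$ we have $R\to\infty$, $1\in V$ and $\sup_{\xi\in\Xi(R,m)}\|Qe_\xi\|=O(1/R)$. Then $\limsup R\,\delta(V)^2\le(1+\eta)\mu/\pi$.*

**Proof.** Given $\theta\in S^{d-1}$, put $T=RM(\theta)/((1+\eta)\mu)$. Then $R/((1+\eta)\mu)\le T\le2R$, and Lemma 4.3 shows that $t\theta\in\Xi(R,m)$ for $0\le t\le T$.

Since $\|\theta\cdot x\|^2=1/12$, Lemma 4.2 gives $\|Q[\vartheta_T(\theta\cdot x-b)]\|=O(R^{-1}\ln R)$ uniformly in $\theta$ and $b$. By (4.1),

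$$\|\chi_{\theta,b}-\vartheta_T(\theta\cdot x-b)\|^2\le\frac{M(\theta)}{\pi T}=\frac{(1+\eta)\mu}{\pi R}.$$

The triangle inequality completes the proof. ∎

## 5 Kolmogorov width of sets of perceptrons

Throughout this section we write $\ell=\ln n$.

### 5.1 The order of the width for all $n$ and $d$

The bound in part (i) of the following theorem exceeds (1.1) for every $n$ and $d$. Part (ii) gives the exact order.

**Theorem 5.1** *(i) For all positive integers $n,d$,*
$$d_n(H_d)\ge\frac{0.18}{d^{1/4}(n+1)^{1/(2d)}}.$$

*(ii) For all $n\ge2$ and $d\ge1$,*
$$\tfrac1{40}\min\{1,\kappa^{-1/4}\}\le d_n(H_d)\le\min\{1,\kappa^{-1/4}\}.$$

**Proof.** For the lower bounds, let $1\in V$ and $\dim V\le N=n+1$.

(i) Let $d\ge2$ and $R=\sqrt{2\pi d}\,N^{1/d}$. Lemma 3.2 (i) with $\rho=0$ gives $\beta(t)\le R/t$ for $t\ge R$. Substituting $s=R/t$ in Proposition 3.3, we get

$$\delta(V)^2\ge\frac1{2\pi R}\int_0^{6/7}\big(1-(s+\tfrac17)^2\big)ds=\frac{180}{343\,(2\pi)^{3/2}\sqrt d\,N^{1/d}}>\frac{0.18^2}{\sqrt d\,N^{1/d}}.$$

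For $d=1$, use Lemma 3.1 with $w=1$ and $g=1_J$, and put $R=\pi N$. By (2.1), $\int_0^\infty\|Pe_t\|^2dt\le R$. Hence

$$\pi\delta(V)^2\ge\int_0^\infty\min\{t^{-2},R^{-2}\}\big(1-\|Pe_t\|^2\big)dt\ge\frac2R-\frac1R ,$$

so that $\delta(V)\ge1/(\pi\sqrt N)$.

(ii) *Lower bound.* Put $k=\max\{1,\kappa\}$ and note that $N\le3n/2$. If $\ell\ge d$, or if $\ell\le d\le150k$, then (i) gives

$$\delta(V)\ge0.18\,(3e/2)^{-1/2}(150k)^{-1/4}>\tfrac1{40}k^{-1/4}.$$

It remains to treat the case $\ell\le d$, $d>150k$. We use Lemma 3.2 (ii) with $\eta=1$, $s=150k/d$ and $q=10k/d<1/15$. Since $\kappa\le\ell$ and $u\ln(ed/u)$ increases on $(0,d]$,

$$\ell=\kappa\ln(ed/\ell)\le\kappa\ln(ed/\kappa)\le k\ln(ed/k)=k\ln(10e/q).$$

Thus $\ln N\le k\ln(15e/q)\le2.4\,k\ln(1/q)$. For $t\ge\sqrt{150k}$ we obtain $\beta(t)^4\le e^{2.4k-6.3k}\le e^{-3.9}$, so $\beta(t)+\frac17<0.6$. Proposition 3.3 now gives

$$\delta(V)^2\ge\frac{0.64}{2\pi\sqrt{150k}}>\frac{1}{40^2\sqrt k}.$$

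*Upper bound.* Clearly $d_n(H_d)\le1$. The space $V$ of Proposition 4.1 with $r^2=\kappa/3$ satisfies $\delta(V)^2\le\kappa^{-1/2}$, so we only need to check that $\dim V\le n$. For every $\gamma>0$,

$$\dim V\le e^{\gamma\kappa/3}\Big(1+\sum_{j\ge1}e^{-\gamma j^2}\Big)^d .$$

If $\ell\le d$, take $\gamma=\ln(ed/\ell)\ge1$. The sum is at most $e^{-\gamma}/(1-e^{-1})=\ell/((e-1)d)$, whence $\ln\dim V\le\ell/3+\ell/(e-1)<\ell$.

If $\ell\ge d$, put $u=n^{1/d}/e\ge1$ and take $\gamma=u^{-2}$. The sum is at most $\sqrt\pi\,u/2$, whence $\dim V\le\big(e^{1/3}(1+\sqrt\pi/2)u\big)^d\le(eu)^d=n$. ∎

### 5.2 Exact asymptotics in a fixed dimension

For large $n$, an optimal subspace should resolve each hyperplane up to a frequency proportional to the volume of its section. This leads to the following formula.

**Theorem 5.2** *For every convex body $K\subset\mathbb R^d$,*

$$\lim_{n\to\infty}n^{1/d}\,d_n(H(K))^2=C(K):=\frac1{2\pi^2}\Big(\frac{I(K)}d\Big)^{1/d}.$$

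*In particular, $C(K)=\sqrt3\,|K|/(2\pi^2)$ for every planar convex body.*

**Proof.** Write $I=I(K)$. The planar value follows from Crofton's formula.

*Lower bound.* Let $1\in V$, $\dim V\le n+1$, $v=I/d$ and $\lambda=2\pi(n/v)^{1/d}$. We apply Lemma 3.1 with $w=\theta$ and $g=g_\theta=A(\theta,\cdot)^{(d+1)/2}$.

By Brunn's theorem, $g_\theta$ is unimodal and locally Lipschitz on the interior $(b_0,b_1)$ of its support. Hence $\int_{b_0}^{b_1}|g_\theta'|\le2\sup g_\theta$, which is bounded in $\theta$. For $x\in\operatorname{int}K$, integration by parts gives

$$itG_t(\theta\cdot x)=g_\theta(\theta\cdot x)e_{t\theta}(x)-g_\theta(b_0+)e^{itb_0}-r_{\theta,t}(x),\qquad r_{\theta,t}(x)=\int_{b_0}^{\theta\cdot x}g_\theta'(b)e^{itb}db .$$

The middle term is constant in $x$, so $Q$ annihilates it. Integrate the inequality of Lemma 3.1 over $\theta$ and substitute $t=\lambda s$. For each $\eta>0$ we obtain

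$$\pi\lambda\,\delta(V)^2I\ge\int_{S^{d-1}}\int_\eta^\infty\big\|Q[g_\theta(\theta\cdot x)e_{\lambda s\theta}-r_{\theta,\lambda s}]\big\|^2\,\frac{ds}{s^2}\,d\theta .$$

The functions $r_{\theta,t}$ are uniformly bounded. By the Riemann–Lebesgue lemma, they tend to zero pointwise as $t\to\infty$. By dominated convergence, omitting them changes the right-hand side by $o(1)$.

What remains is the integral of Lemma 3.5 in polar coordinates, with

$$a(x,s\theta)=\big(A(\theta,\theta\cdot x)/s\big)^{(d+1)/2}\,1_{\{s>\eta\}}.$$

Note that $\int_0^\infty\min\{(A/s)^{d+1},1\}s^{d-1}ds=(1+\frac1d)A^d$. Applying the lemma and letting $\eta\to0$, we get

$$\liminf\pi\lambda\,\delta(V)^2I\ge(1+\tfrac1d)I-v=I .$$

Since $1/(\pi\lambda)=C(K)n^{-1/d}$, this is the required bound.

*Upper bound.* Fix $v>I/d$ and again put $\lambda=2\pi(n/v)^{1/d}$. For $\eta>0$, let $A_\eta(\theta,b)$ be $\eta$ plus the integral of $(1-\operatorname{dist}(x,K)/\eta)_+$ over the hyperplane $\theta\cdot x=b$. This function is bounded and uniformly continuous, and it decreases pointwise to $A$ as $\eta\downarrow0$.

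Consider the closed cubes $E$ of a grid of side $h$ that meet $K$ in positive measure. To each of them assign the compact symmetric set

$$\Omega_E=\Big\{s\theta:\theta\in S^{d-1},\ 0\le s\le\max_{x\in E}A_\eta(\theta,\theta\cdot x)\Big\}.$$

As $h\to0$, the sum $\sum_Eh^d|\Omega_E|$ tends to $\frac1d\int_K\int_{S^{d-1}}A_\eta(\theta,\theta\cdot x)^d\,d\theta\,dx$. This in turn tends to $I/d$ as $\eta\to0$. We can therefore fix $\eta$ and $h$ such that

$$(1+\eta)^d\sum_Eh^d|\Omega_E|<v .$$

Let $V$ be spanned by the functions $1_{E\cap K}\,e_\zeta$ with

$$\zeta\in\frac{2\pi}{(1+\eta)h}\mathbb Z^d,\qquad\operatorname{dist}(\zeta,\lambda\Omega_E)\le\sqrt\lambda .$$

For each $E$ there are at most $((1+\eta)h\lambda/2\pi)^d(|\Omega_E|+o(1))$ such points $\zeta$. Hence $\dim V\le n$ for large $n$.

Let $E'$ be the cube concentric with $E$ of side $(1+\eta)h$. Fix a smooth $\phi$ that equals $1$ on $E$ and is supported in the interior of $E'$. The Fourier coefficient of $\phi e_\xi$ on $E'$ at the frequency $\zeta$ decays faster than any power of $|\xi-\zeta|$. Truncating the Fourier series therefore gives

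$$\operatorname{dist}(1_{E\cap K}\,e_\xi,V)=O(1/\lambda)\quad\text{uniformly for }\xi\in\lambda\Omega_E. \tag{5.1}$$

Given $(\theta,b)$, put $T=\lambda A_\eta(\theta,b)$. If $E$ misses the hyperplane $\theta\cdot x=b$, then $\chi_{\theta,b}$ is constant on $E$ and is reproduced there exactly. If $E$ meets it, then $t\theta\in\lambda\Omega_E$ for $0\le t\le T$, so (5.1) and Lemma 4.2 apply on $E\cap K$. Thus, uniformly in $(\theta,b)$,

$$\|Q\chi_{\theta,b}\|\le\|\chi_{\theta,b}-\vartheta_T(\theta\cdot x-b)\|+O(\lambda^{-1}\ln\lambda).$$

By (4.1), the square of the first term on the right is at most

$$\frac1T\int_{\mathbb R}(\vartheta-\vartheta_1)^2(u)\,A_\eta(\theta,b+u/T)\,du=\frac{A_\eta(\theta,b)+o(1)}{\pi T}=\frac{1+o(1)}{\pi\lambda}.$$

This is uniform in $(\theta,b)$, because $A_\eta$ is bounded, uniformly continuous and at least $\eta$. Hence $\limsup n^{1/d}d_n(H(K))^2\le v^{1/d}/(2\pi^2)$. Finally, let $v\downarrow I/d$. ∎

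### 5.3 Exact asymptotics in a growing dimension

On the cube, the asymptotic formula just proved is uniform in $d$. A different formula takes over when $n$ is subexponential in $d$.

**Theorem 5.3** *(i) If $\ln n/\ln d\to\infty$ and $\ln n/d\to0$, then*
$$d_n(H_d)\sim(2\pi^3\kappa)^{-1/4}.$$
*Spaces of polynomials of bounded total degree attain this value asymptotically.*

*(ii) Let $C_d=C(J^d)$. Along every sequence of pairs $(n,d)$ with $n^{1/d}\to\infty$,*
$$d_n(H_d)^2\sim C_d\,n^{-1/d}.$$
*Moreover, $C_1=1/\pi^2$, $C_2=\sqrt3/(2\pi^2)$, and $C_d\sim\sqrt{3e}/(\pi^2\sqrt d)$ as $d\to\infty$.*

**Proof.** Fix $\eta\in(0,\frac14)$ and take $m$ from Lemma 4.3. In each estimate we first pass to the limit along the sequence and then let $\eta\to0$.

(i) The hypotheses imply that $d\to\infty$, $\kappa\to\infty$, $\kappa/d\to0$ and $\kappa\ln(d/\kappa)\sim\ell$. The claim is equivalent to $\sqrt{12\kappa}\,d_n(H_d)^2\to\mu/\pi$.

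For the lower bound, let $\dim V\le n$ and $R^2=12(1+\eta)\kappa$. Apply Lemma 3.2 (ii) with $s=R^2/d$ and $q=\frac s{12}(1-\frac s5)$. The exponent in that lemma equals

$$\kappa\big(\eta-(1+\eta)(1-e^{-\eta})+o(1)\big).$$

It tends to $-\infty$, because $(1+\eta)e^{-\eta}<1$. Proposition 3.4 gives $\liminf R\,\delta(V)^2\ge\mu/\pi$.

For the upper bound, let $V$ consist of the polynomials of total degree at most $D=\lfloor(1-\eta)\kappa\rfloor$. Then

$$\ln\dim V\le D\ln\big(e(d+D)/D\big)\sim(1-\eta)\ell ,$$

so eventually $\dim V\le n$. Put $R^2=12(1-3\eta)\kappa$ and let $\xi\in\Xi(R,m)$.

Let $\psi_0,\psi_1,\dots$ be the orthonormal Legendre polynomials on $J$. Let $D_1,\dots,D_d$ be independent random variables with $\Pr(D_j=k)=|\langle e_{\xi_j},\psi_k\rangle|^2$. Then $\|Qe_\xi\|^2=\Pr\big(\sum D_j>(1-\eta)\kappa\big)$.

Legendre's equation $-((\frac14-x^2)\psi_k')'=k(k+1)\psi_k$ gives

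$$\mathbb E\,D_j(D_j+1)=\xi_j^2\int_J(\tfrac14-x^2)\,dx=\xi_j^2/6 .$$

As $D_j$ is a nonnegative integer, it follows that $\mathbb ED_j\le\min\{\xi_j^2/12,|\xi_j|\}$ and $\operatorname{Var}D_j\le\xi_j^2/6$. By the definition of $\Xi(R,m)$, eventually

$$\mathbb E\sum D_j\le R^2/12+2mR\le(1-2\eta)\kappa,\qquad\operatorname{Var}\sum D_j\le 4R^2/6\le8\kappa .$$

Chebyshev's inequality yields $\|Qe_\xi\|^2\le8/(\eta^2\kappa)=O(R^{-2})$. Proposition 4.4 gives $\limsup R\,\delta(V)^2\le(1+\eta)\mu/\pi$, which proves (i).

(ii) We first show that

$$R_0\,d_n(H_d)^2\to\frac\mu\pi\quad\text{if }d\to\infty\text{ and }n^{1/d}\to\infty,\qquad\text{where }R_0=\sqrt{2\pi d/e}\;n^{1/d}. \tag{5.2}$$

For the lower bound, let $\dim V\le n$ and $R=e^\eta R_0$. Lemma 3.2 (i) with $\rho=1-\eta$ gives, for $t\ge R$,

$$\beta(t)^2\le\Pr(|w|^2<1-\eta)+e^{-\eta d/2}\to0 .$$

So Proposition 3.4 applies.

For the upper bound we use a tensor construction of Smolyak's type [13]. Put

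$$\Lambda=\eta^{-\eta}(1+\eta)(1+10\eta),\qquad R=R_0/\Lambda^2,\qquad h=\eta R/\sqrt d .$$

Then $h\to\infty$ along the sequence, and $\Lambda\to1$ as $\eta\to0$. The estimates below hold for large $h$ and $d$.

*One variable.* Let $U_0\subset L_2(J)$ be spanned by the functions $e_{2\pi k}$ with $k\in\mathbb Z$ and $|2\pi k|\le(1+\eta)h/2$. For $j\ge1$, let $U_j$ be the sum of $U_0$ and the polynomials of degree less than $j\lceil h\rceil$.

Let $|\xi|\le h/2$. The bound $|\langle e_\xi,e_{2\pi k}\rangle|\le2/|\xi-2\pi k|$ gives $\operatorname{dist}(e_\xi,U_0)^2=O(1/(\eta h))$. Taylor's formula gives $\operatorname{dist}(e_\xi,U_j)\le(e/4)^{jh}$ for $j\ge1$.

Put $W_0=U_0$ and $W_j=U_j\ominus U_{j-1}$. These spaces decompose $L_2(J)$ orthogonally, and $\dim W_j\le h+1$ for $j\ge1$. By the preceding bounds, the component of $e_\xi$ in $W_j$ has squared norm at most $h^{-j/2}$ for all $j\ge0$.

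*One box of frequencies.* Let $Y$ be the sum of the spaces $W_{j_1}\otimes\dots\otimes W_{j_d}$ with $j_1+\dots+j_d\le\eta d$. For $\xi\in hJ^d$,

$$\operatorname{dist}(e_\xi,Y)^2\le\sum_{j_1+\dots+j_d>\eta d}h^{-(j_1+\dots+j_d)/2}\le h^{-\eta d/4}(1-h^{-1/4})^{-d}\le R^{-2}.$$

The last step uses $R^2=dh^2/\eta^2$. Furthermore,

$$\dim Y\le\eta^{-\eta d}\Big(\sum_{j\ge0}\eta^j\dim W_j\Big)^d\le\Big(\eta^{-\eta}(1+10\eta)\frac h{2\pi}\Big)^d .$$

*All frequencies.* Let $Z$ be the set of $z\in h\mathbb Z^d$ for which $z+hJ^d$ meets $\Xi(R,m)$, and put $V=\sum_{z\in Z}e_zY$. This space contains $1$ and is closed under conjugation. It satisfies $\|Qe_\xi\|\le1/R$ on $\Xi(R,m)$.

To count $Z$, first choose $m$ exceptional coordinates and their values. In the remaining coordinates, the boxes lie in a ball of radius $R+h\sqrt d$. With $\omega_k$ the volume of the unit ball of $\mathbb R^k$, this gives

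$$\operatorname{card}Z\le d^m\big(4\sqrt d/\eta+2\big)^m\,\omega_{d-m}\big((1+\eta)\sqrt d/\eta\big)^{d-m}.$$

The $d$-th root of the right-hand side tends to $\sqrt{2\pi e}\,(1+\eta)/\eta$. Consequently

$$(\dim V)^{1/d}\le(1+o(1))\,\Lambda R\sqrt{e/(2\pi d)}=(1+o(1))\,n^{1/d}/\Lambda .$$

As $\Lambda>1$, eventually $\dim V\le n$. Proposition 4.4 now completes the proof of (5.2).

Relation (5.2) says that $\sqrt d\,n^{1/d}d_n(H_d)^2\to\sqrt{3e}/\pi^2$. By Theorem 5.2, we can choose $n=n(d)\ge d^d$ so that $n^{1/d}d_n(H_d)^2/C_d\to1$. Hence $\sqrt d\,C_d\to\sqrt{3e}/\pi^2$.

Every sequence with $n^{1/d}\to\infty$ has a subsequence along which $d$ is constant or tends to infinity. Along it, $n^{1/d}d_n(H_d)^2/C_d\to1$ by Theorem 5.2 or by (5.2), respectively. This proves the uniform statement. The values of $C_1$ and $C_2$ follow from $I(J)=2$ and $I(J^2)=6$. ∎

### 5.4 Sigmoidal perceptrons

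Call a Borel function $\sigma:\mathbb R\to[0,1]$ *sigmoidal* if it has limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $P_d(\sigma)$ be the set of functions $\sigma(w\cdot x-b)$ on the cube. Its closed convex balanced hull $B_d(\sigma)$ is the unit ball in variation with respect to $\sigma$-perceptrons.

**Corollary 5.4** *For every sigmoidal $\sigma$ and all $n,d$,*
$$d_n(B_d(\sigma))=d_n(P_d(\sigma))\ge d_n(H_d),$$
*with equality if $\sigma$ is nondecreasing. In that case Theorems 5.1 and 5.3 hold for $P_d(\sigma)$ and $B_d(\sigma)$.*

**Proof.** Distance from a subspace is a continuous seminorm. So widths do not change on passing to closed convex balanced hulls.

Scaling the weights and the bias shows that $H_d$ lies in the closure of $P_d(\sigma)$, which gives the inequality. If $\sigma$ is nondecreasing, then

$$\sigma(w\cdot x-b)=\int_0^11_{\{\sigma(w\cdot x-b)>s\}}\,ds$$

is an average of elements of $H_d$, which gives the reverse inequality. ∎

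## 6 Discussion

Theorem 5.1 locates the accuracy at which linear approximation of perceptrons becomes exponentially expensive. For fixed $\varepsilon<1/40$ and $d\to\infty$, the smallest dimension that achieves error $\varepsilon$ is $d^{\Theta(\varepsilon^{-4})}$. A dimension of at least $e^{cd}$, for some $c>0$, is necessary exactly when $\varepsilon=O(d^{-1/4})$. Inequality (1.1) detects such growth only for $\varepsilon=O(1/d)$.

The comparison with networks also becomes uniform in $d$. By the Maurey–Jones–Barron theorem (see [2] and [9, Corollary 3.5]), networks with $n$ hidden units approximate every element of $B_d(\sigma)$ within $n^{-1/2}$. For $d\ge2$ we have $\kappa\le n$, so the worst-case error of every linear method is at least $n^{-1/4}/40$. Networks are therefore strictly better once $n$ exceeds an absolute constant. The threshold obtained from (1.1) grows with $d$.

The leading constant remains undetermined in two ranges: when $n$ is bounded by a power of $d$, and when $\ln n$ is proportional to $d$. There we know the width only within the factor $40$ of Theorem 5.1, which we have not tried to optimize.
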